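\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{bm}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vA}{\bm{A}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vI}{\bm{I}}
\newcommand{\vP}{\bm{\Phi}}
\newcommand{\vl}{\bm{\lambda}}
\newcommand{\vo}{\bm{\omega}}
\newcommand{\vze}{\bm{\zeta}}
\newcommand{\vchi}{\bm{\chi}}
\newcommand{\hr}{\hat{\bm{r}}}
\newcommand{\hq}{\hat{\bm{q}}}
\newcommand{\xs}{\bm{x}^\star}
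\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proofsketch}{\par\noindent{\it\textbf{Sketch of Proof}.}\quad}{\hfill$\square$\par}

\begin{document}

\title{Critical Step Sizes for Optimal $k$-Thresholding Pursuit in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relaxed optimal $k$-thresholding pursuit (ROTP) recovers a $k$-sparse signal in $\R^n$ from $m$ measurements by following each gradient step with a quadratic program that shrinks the coordinates. Its known guarantees need a step size $\eta$ close to $1/m$. This paper determines how long the step may be. For Gaussian measurements with $m\gg k\log(en/k)$, the answer changes at $m/n=1/2$. Above this ratio, ROTP converges linearly for every $\eta\ge1/m$, with a rate and a noise bound that do not depend on $\eta$. Below it, there is a critical step size $\eta_c=\tau(m/n)/k$ with an explicit function $\tau$, and $\eta_c=(\sqrt2-1)/(k\log(n/m))$ when $m/n\to0$. Below $\eta_c$, all signals are recovered, whichever minimizers of the quadratic program are used. Above $\eta_c$, some choice of minimizers never finds any index of the support of a flat signal. In contrast, the unrelaxed algorithm stalls as soon as $\eta$ exceeds about $2/m$.
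\end{abstract}

\section{Introduction}
\label{sec:intro}

In compressed sensing \cite{candes2005,donoho2006}, a signal $\xs\in\R^n$ with at most $k$ nonzero entries is to be estimated from
\begin{equation}
\vy=\vA\xs+\vn,
\end{equation}
where $\vA\in\R^{m\times n}$ with $m\le n$ is known and $\vn$ is noise. We scale $\vA$ so that its entries have unit variance. Thresholding methods begin each iteration with the gradient step
\begin{equation}
\vu^p=\vx^p+\eta\vA^T(\vy-\vA\vx^p),
\end{equation}
whose natural size is $\eta=1/m$. Iterative hard thresholding \cite{iht} and hard thresholding pursuit \cite{htp} then keep the $k$ largest entries of $\vu^p$. Zhao \cite{zhao} proposed to keep the $k$ entries that fit the data best. Followed by least squares on the chosen indices, this is optimal $k$-thresholding pursuit (OTP). The selection problem is NP-hard, and the practical algorithm ROTP (Algorithm~\ref{alg}) uses the relaxation
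\begin{equation}\label{qp}
\min_{\vw\in\W}\ \norm{\vy-\vA(\vu^p\odot\vw)}^2 .
\end{equation}
Here $\W=\{\vw\in[0,1]^n:\sum_jw_j=k\}$, $\odot$ is the entrywise product, and $\norm{\cdot}$ is the Euclidean norm. Problem \eqref{qp} is a box-constrained form of Breiman's nonnegative garrote \cite{breiman}.

Zhao \cite{zhao} and Zhao and Luo \cite{zhaoluo} proved convergence under the restricted isometry property (RIP) for the step that corresponds to $\eta=1/m$. Variants with other search directions are treated in \cite{newton,partial}. Xu and Zhang \cite{xz}, in the spirit of \cite{oymak}, derived data-time tradeoffs for sub-Gaussian matrices. Their contraction factor has order $\sqrt{k\log(en/k)/m}$ at $\eta=1/m$, and their theorems yield convergence only within $3/4<\eta m\le1$. Sun, Zhou and Zhao \cite{heavyball} obtained an interval of step sizes for a heavy-ball version. With the momentum set to zero, that interval lies in $\eta m<2$. We know of no guarantee for ROTP with $\eta m\ge2$.

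These analyses compare the minimizer of \eqref{qp} with the indicator of the true support, and so treat the relaxation as a substitute for binary selection. But fractional weights can also shorten a step that has overshot. It is therefore natural to ask how long a step ROTP can take. Since multiplying $(\vA,\vy)$ by $c$ has the same effect as multiplying $\eta$ by $c^2$, this also asks whether the matrix needs to be normalized.

We show that the scale of the longest step is $1/k$, up to a logarithm, and that sometimes there is no longest step. For sub-Gaussian matrices, ROTP converges linearly when $1/m\le\eta\le c/(k\log(en/m))$. For Gaussian matrices with $m\ge(1/2+\epsilon)n$, it converges for all $\eta\ge1/m$, with a contraction factor of the order found in \cite{xz} for $\eta=1/m$. Both results need only $m\gtrsim k\log(en/k)$. For Gaussian matrices with $m/n\to\alpha<1/2$ and $m\gg k\log(en/k)$, we find the critical step size with its exact constant. As in the earlier work, convergence means convergence for every choice of minimizers in \eqref{qp}, and the threshold is sharp in this sense. Finally, OTP fails beyond $\eta\approx2/m$, so the tolerance of long steps is due to the relaxation.

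Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:theory} states the results and outlines their proofs, and Section~\ref{sec:conclusion} lists open questions. The appendices contain the complete proofs.

\begin{algorithm}[!t]
\caption{ROTP with step size $\eta$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\vA$, $\vy$, $k$, $\eta$, starting point $\vx^0$
\FOR{$p=0,1,2,\dots$}
\STATE $\vu^p=\vx^p+\eta\vA^T(\vy-\vA\vx^p)$
\STATE $\vw^p=$ a minimizer of \eqref{qp}
\STATE $S^{p+1}=$ indices of $k$ largest magnitudes in $\vu^p\odot\vw^p$
\STATE $\vx^{p+1}=\arg\min\{\norm{\vy-\vA\vx}:\supp(\vx)\subseteq S^{p+1}\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Useful definitions}

The columns of $\vA$ are $\va_1,\dots,\va_n$, and we write
\begin{equation*}
\vP=\vA/\sqrt m,\qquad \mu=\eta m,\qquad \nu=\norm{\vn}/\sqrt m .
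\end{equation*}
The vector $\vv_J$ agrees with $\vv$ on $J$ and vanishes on the complement $J^c$. The \emph{restricted isometry constant} $\delta_s$ is the least $\delta$ with $|\norm{\vP\vv}^2-\norm{\vv}^2|\le\delta\norm{\vv}^2$ for all $s$-sparse $\vv$. We call $\vA$ \emph{sub-Gaussian} if its rows are independent, centered and isotropic with sub-Gaussian norm at most $K$, and \emph{Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. An object is \emph{fixed} if it does not depend on $\vA$. For an index set $U$, let $E_U$ be the span of $\vn$ and $\{\va_j\}_{j\in U}$.

A \emph{run} is any sequence that Algorithm~\ref{alg} can produce, with arbitrary choices in steps 3 and 4. As in \cite{htp}, step 4 always returns exactly $k$ indices, while \cite{zhao,xz} drop those at which $\vu^p\odot\vw^p$ vanishes. The two rules agree when $\vu^p$ has no zero entry, because $\vw^p$ has at least $k$ nonzero entries.

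We say that ROTP \emph{contracts with constants $(\rho,C)$} if, for every $k$-sparse $\xs$, every $\vx^0$ and every run,
\begin{equation}\label{contract}
\norm{\xs-\vx^{p+1}}\le\rho\norm{\xs-\vx^p}+C\nu,\qquad p\ge1 .
\end{equation}

Let $g,\xi,\zeta$ be independent $\mathcal N(0,1)$ variables. For $t>0$ and $0<\alpha<1/2$, define
\begin{align}
\Psi(t)&=\inf_{\sigma>0}\E\Big[\Big(\zeta+\sigma\Big(|g|+\xi-\frac1{t|g|}\Big)\Big)_+^2\Big],\label{psi}\\
\tau(\alpha)&=\sup\{t>0:\Psi(t)<\alpha\}.
\end{align}
The \emph{undersampled regime} is the limit $n\to\infty$ with
\begin{equation}\label{regime}
m/n\to\alpha\in[0,1/2),\qquad k\log(en/k)=o(m).
\end{equation}
In this regime the \emph{critical step size} is
\begin{equation}\label{etac}
\eta_c=\frac{\tau_n}{k},\qquad
\tau_n=\begin{cases}\tau(\alpha),&\alpha>0,\\[2pt] \dfrac{\sqrt2-1}{\log(n/m)},&\alpha=0.\end{cases}
\end{equation}

\subsection{Useful facts}

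\begin{fact}[{\cite[Ch.~6]{fr}}]\label{f:rip}
If $|J\cup\supp(\vv)|\le s$, then $\norm{[(\vI-\vP^T\vP)\vv]_J}\le\delta_s\norm{\vv}$. If $|J|\le s$ and $\vb\in\R^m$, then $\norm{[\vP^T\vb]_J}\le\sqrt{1+\delta_s}\norm{\vb}$.
\end{fact}

\begin{fact}[\cite{vershynin}]\label{f:subg}
For sub-Gaussian $\vA$, the bound $\delta_s\le C_K\sqrt{s\log(en/s)/m}$ holds with probability at least $1-2e^{-s\log(en/s)}$, provided its right side is at most $1$. For Gaussian $\vA$, the operator norm is at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.
\end{fact}

\begin{fact}[{Gordon's inequality \cite{gordon}, \cite[Thm.~II.1(i)]{toh}}]\label{f:gordon}
Let $\vG$, $\bm g_1$, $\bm g_2$ have independent $\mathcal N(0,1)$ entries, let $\vx,\vy$ range over nonempty compact sets, and let $\psi$ be continuous. Put
\begin{align*}
M&=\min_{\vx}\max_{\vy}\ \vy^T\vG\vx+\psi(\vx,\vy),\\
M'&=\min_{\vx}\max_{\vy}\ \norm{\vx}\ip{\bm g_1}{\vy}+\norm{\vy}\ip{\bm g_2}{\vx}+\psi(\vx,\vy).
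\end{align*}
Then $\Pb(M<c)\le2\Pb(M'\le c)$ for all $c\in\R$.
\end{fact}

\begin{fact}[Schl\"afli, Wendel \cite{wendel}]\label{f:wendel}
Let $D=2\sum_{i<d}\binom{l-1}{i}$. Any $l$ hyperplanes through the origin cut $\R^d$ into at most $D$ open cells. The convex hull of $l$ independent standard Gaussian vectors in $\R^d$ misses the origin with probability $2^{-l}D$.
\end{fact}

\section{Theoretical Guarantees}
\label{sec:theory}

We begin with four lemmas. Choose $S\supseteq\supp(\xs)$ with $|S|=k$. For iteration $p$ of a run, abbreviate
\begin{gather*}
T=S^p,\quad T'=S^{p+1},\quad \vw=\vw^p,\quad \vz=\vu^p\odot\vw,\\
\vh=\xs-\vx^p,\quad \vr=\vP\vh+\vn/\sqrt m,\quad \vd=\xs-\vz .
\end{gather*}
Thus $\vu^p=\vx^p+\mu\vP^T\vr$. The bounds in the first lemma do not involve the step size.

\begin{lemma}\label{l:step}
Let $\mu\ge1$, $p\ge1$ and $\delta=\delta_{3k}\le1/4$.

\noindent\textbf{a)} $\norm{\vP\vd}\le2\delta\norm{\vh}+4\nu$.

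\noindent\textbf{b)} There is a vector $\vf$ supported on $S\cup T'$ such that $\norm{\vf}\le\sqrt2$, $\ip{\vf}{\vh}\le(1+\delta)\norm{\vh}+2\nu$, and
\begin{equation*}
(1-\delta)\norm{\xs-\vx^{p+1}}\le\ip{\vf}{\vd}+2\nu .
\end{equation*}
\end{lemma}
\begin{proofsketch}
For a), compare $\vw$ with the fractional point
\begin{equation}\label{what}
\hat{\vw}=\mu^{-1}\bm 1_S+(1-\mu^{-1})\bm 1_T\in\W .
\end{equation}
The gradient vanishes on $T$, so $\hat{\vw}$ reproduces on $S$ a step of size $1/m$. Its remaining weight lies on $T\setminus S$, where $\vu^p$ is small however large $\mu$ is. In b), $\vf$ is the sum of a unit vector on the lost indices and a unit vector on the false indices that replace them.
\end{proofsketch}

\begin{lemma}\label{l:psi}
\textbf{a)} The infimum in \eqref{psi} is attained. The function $\Psi$ is strictly increasing, with limits $0$ at $0$ and $1/2$ at $\infty$. In particular $0<\tau(\alpha)<\infty$.

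\noindent\textbf{b)} For $\sigma,t>0$, the function
\begin{equation*}
F(a,b)=\E\Big[\Big(\zeta+\sigma\Big(a|g|+b\xi-\frac1{t|g|}\Big)\Big)_+^2\Big]
\end{equation*}
satisfies $F(a,b)\le F(1,1)$ whenever $a\le1$ and $a^2+b^2\le2$.
\end{lemma}

The columns outside $S\cup T$ contribute $\eta\sum_jw_j\va_j\va_j^T\vr$ to $\vP\vz$. The next two lemmas give matching upper and lower bounds on how much of the signal such a sum can imitate.

\begin{lemma}\label{l:cert}
Let $\vA$ be Gaussian in the regime \eqref{regime}, let $\vn$ be fixed, and let $\epsilon>0$. There is a constant $R$ such that the following holds with probability tending to one. For every $U$ with $|U|=3k$ and all $\hr,\vq\in E_U$ with
\begin{equation}\label{pairs}
\norm{\hr}=1,\qquad\norm{\vq}\le\sqrt2,\qquad\ip{\vq}{\hr}\le1,
\end{equation}
there is $\vl\in\vq+E_U^\perp$ with $\norm{\vl}\le R$ and
\begin{equation*}
\sum_{j\notin U}w_j\ip{\va_j}{\vl}\ip{\va_j}{\hr}\le\frac{1+\epsilon}{\eta_c}\quad\text{for all }\vw\in\W .
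\end{equation*}
\end{lemma}

\begin{lemma}\label{l:member}
Let $\vA$ be Gaussian in the regime \eqref{regime}, and let $\gamma>1$. There are constants $\beta\in(0,1)$ and $\epsilon,c>0$ with the following property for large $n$. Fix orthonormal $\hr,\hq\in\R^m$ and an index set $U$ with $|U|\le3k$. With probability at least $1-e^{-cm}$, the set
\begin{equation*}
\Big\{\gamma\eta_c\sum_{j}w_j\va_j\va_j^T\hr:\ \vw\in\W,\ \vw_U=\bm0\Big\}
\end{equation*}
contains $a\hr+b\hq$ for all $(a,b)$ within distance $\epsilon$ of $(1-\beta,\beta)$.
\end{lemma}

Applying Gordon's inequality to a problem and to its dual in order to get matching bounds is an idea of Stojnic \cite{stojnic1}. The feasibility problem behind Lemma~\ref{l:cert} is a spherical perceptron problem \cite{stojnic2} with random margins.

Our first theorem shows that a longer step can be paid for with a higher order of the RIP.

\begin{theorem}\label{t:rip}
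Let $\eta\ge1/m$, and let the noise be arbitrary.

\noindent\textbf{a)} If $\delta_{5s}\le1/4$ for an integer $s\ge k$, then ROTP contracts with constants
\begin{equation*}
\big(5\delta_{3k}+4\mu k/s,\ \ 12+3\mu k/s\big).
\end{equation*}

\noindent\textbf{b)} Let $\vA$ be sub-Gaussian. There is $C=C(K)$ such that if
\begin{equation}\label{rho1}
\rho_1=C\Big(\sqrt{\frac{k\log(en/k)}m}+\eta k\log\frac{en}m\Big)<1,
\end{equation}
then ROTP contracts with constants $(\rho_1,13)$ with probability at least $1-4e^{-k\log(en/k)}$.
\end{theorem}
\begin{proofsketch}
Remove $S\cup T\cup T'$ and the $s$ largest entries of the gradient. The rest of $\vd$ has $\ell_1$ norm $O(\mu k\norm{\vr}/\sqrt s)$, since the weights sum to $k$. Now use Lemma~\ref{l:step} and the RIP.
\end{proofsketch}

With more than $n/2$ measurements, the second term in \eqref{rho1} disappears.

\begin{theorem}\label{t:all}
For each $\epsilon>0$ there is $C=C(\epsilon)$ with the following property. Let $\vA$ be Gaussian, let $\vn$ be fixed, and suppose that $m\ge(1/2+\epsilon)n$ and
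\begin{equation*}
\rho_2=C\sqrt{k\log(en/k)/m}<1 .
\end{equation*}
With probability at least $1-Ce^{-k\log(en/k)}$, ROTP contracts with constants $(\rho_2,C)$ for all $\eta\ge1/m$ simultaneously.
\end{theorem}
\begin{proofsketch}
Outside $S\cup T$, the vector $\vz$ has the signs of $\vA^T\vr$. Only $e^{O(k\log(en/k))}$ sign patterns can occur. On each of the corresponding cones $\vP$ is bounded below, so Lemma~\ref{l:step}a) controls all of $\vd$.
\end{proofsketch}

The ratio $1/2$ is the classical threshold for a random subspace to miss an orthant \cite{wendel,dt}. The next theorem shows that it cannot be lowered here, and identifies the longest step below it.

\begin{theorem}\label{t:sharp}
Let $\vA$ be Gaussian in the regime \eqref{regime}, and let $\eta_c$ be given by \eqref{etac}.

\noindent\textbf{a)} Let $0<\gamma<\rho<1$ be constants and let $\vn$ be fixed. There is a constant $C$ such that, with probability tending to one, ROTP contracts with constants $(\rho,C)$ for all $\eta\in[1/m,\gamma\eta_c]$.

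\noindent\textbf{b)} Let $\gamma>1$ be a constant, let $\vn=\bm0$, and fix $\xs$ with $k$ nonzero entries of equal magnitude. With probability tending to one, for every $\eta\ge\gamma\eta_c$ there is a run with
\begin{equation*}
S^p\cap\supp(\xs)=\emptyset\qquad\text{for all }p\ge1 .
\end{equation*}
The run may start at the least squares solution on any $k$ indices outside $\supp(\xs)$. For $\eta=\gamma\eta_c$ it may also start at $\vx^0=\bm0$.
\end{theorem}
\begin{proofsketch}
For a), apply Lemma~\ref{l:cert} to $\vP\vf$, with $\vf$ from Lemma~\ref{l:step}. For b), shrink the true entries to a fraction just below $\beta$ of their size, and raise $k$ false entries slightly above them. This uses a negligible part of the weight. By Lemma~\ref{l:member}, the other columns can then fit $\vy$ exactly.
\end{proofsketch}

For comparison, consider OTP, which solves \eqref{qp} over $\W\cap\{0,1\}^n$ and sets $S^{p+1}=\supp(\vw^p)$.

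\begin{proposition}\label{p:otp}
Let $\vn=\bm0$, $2k\le n$, $\delta_{2k}<1/3$ and $\eta m>2/(1-3\delta_{2k})$. For every $\xs$ with exactly $k$ nonzero entries, OTP started at $\bm0$ satisfies $\vx^p=\vx^1\ne\xs$ for all $p\ge1$.
\end{proposition}

These results add the step size to the data-time tradeoff of \cite{xz}. Iterating \eqref{contract} gives
\begin{equation*}
\norm{\xs-\vx^p}\le\rho^{p-1}\norm{\xs-\vx^1}+\frac{C\nu}{1-\rho}.
\end{equation*}
Without noise, recovery is exact after finitely many iterations, since the iterates take finitely many values. By \eqref{rho1}, the contraction factor keeps the order $\sqrt{k\log(en/k)/m}$ until the second term takes over. The noise constant stays bounded throughout. The proofs treat one iteration at a time, so $\eta$ may vary within the stated ranges.

In the regime \eqref{regime} we have $\eta_cm\to\infty$, so the admissible range exceeds the previously known ones by an unbounded factor. Theorem~\ref{t:all} includes $\eta=1$, which is the step of \cite{zhao} applied to a Gaussian matrix that has not been normalized.

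Theorem~\ref{t:sharp}b) uses the fact that \eqref{qp} can have many minimizers. It shows that no guarantee valid for all runs extends past $\eta_c$. It does not assert that a particular solver fails there.

\section{Conclusion and future work}
\label{sec:conclusion}

The convex relaxation in ROTP repairs gradient steps that are far too long for exact optimal thresholding. For Gaussian measurements and sufficiently sparse signals, the longest safe step is infinite when $m/n$ stays above $1/2$, and is given by \eqref{etac} when it stays below.

Three cases remain open: the transition window around $m/n=1/2$, the critical step for a prescribed choice of minimizer such as the analytic center, and the algorithm without the least squares step, for which the comparison point \eqref{what} no longer works.

\clearpage
\onecolumn
\appendices

\section{Proof of Theorem \ref{t:rip}}

\textbf{Proof of part a)}: Put $\theta=\mu k/s$. Let $U$ be the union of $S\cup T\cup T'$ and the indices of $s$ largest magnitudes in $\vP^T\vr$, so that $|U|\le4s$. For $j\notin U$ we have $d_j=-\mu w_j[\vP^T\vr]_j$, and Fact~\ref{f:rip} gives $|[\vP^T\vr]_j|\le\sqrt{5/4}\,\norm{\vr}/\sqrt s$. Hence
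\begin{equation*}
\norm{\vd_{U^c}}_1\le\sqrt{5/4}\,\mu k\norm{\vr}/\sqrt s .
\end{equation*}
As in \cite{crt}, split $U^c$ into consecutive blocks $U_1,U_2,\dots$ of size $s$ (the last may be smaller) in decreasing order of $|d_j|$. Then $\sum_{i\ge2}\norm{\vd_{U_i}}\le\norm{\vd_{U^c}}_1/\sqrt s$. With Lemma~\ref{l:step}a), this yields
\begin{equation*}
\sqrt{3/4}\,\norm{\vd_U}\le\norm{\vP\vd_{U\cup U_1}}\le\norm{\vP\vd}+\sqrt{5/4}\sum_{i\ge2}\norm{\vd_{U_i}}\le2\delta_{3k}\norm{\vh}+4\nu+\tfrac54\theta\norm{\vr}.
\end{equation*}
Since $\norm{\vr}\le1.12\norm{\vh}+\nu$, Lemma~\ref{l:step}b) gives
\begin{equation*}
\norm{\xs-\vx^{p+1}}\le\tfrac43\big(\sqrt2\norm{\vd_U}+2\nu\big)\le(5\delta_{3k}+4\theta)\norm{\vh}+(12+3\theta)\nu .
\end{equation*}

\textbf{Proof of part b)}: Let $\ell=\log(en/m)\ge1$ and $s=\lfloor cm/\ell\rfloor$, where $c<1/5$. The function $x\log(en/x)$ increases on $(0,n]$, so
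\begin{equation*}
5s\log\frac{en}{5s}\le\frac{5cm}{\ell}\Big(\ell+\log\ell+\log\frac1{5c}\Big)\le5c\Big(2+\log\frac1{5c}\Big)m .
\end{equation*}
Choose $c=c(K)$ so small that Fact~\ref{f:subg} gives $\delta_{5s}\le1/4$. Condition \eqref{rho1} implies $m\ge C^2k\log(en/k)\ge C^2k\ell$. For large $C$ we thus have $s\ge k$ and $\theta\le2\eta k\ell/c$. Applying Fact~\ref{f:subg} to $\delta_{3k}$ as well, we get $5\delta_{3k}+4\theta\le\rho_1<1$, and hence $12+3\theta\le13$. Each of the two events fails with probability at most $2e^{-k\log(en/k)}$. \hfill$\square$

\section{Proof of Theorem \ref{t:all}}

Constants in this proof depend only on $\epsilon$. By taking $C$ large we may assume that $k\log(en/k)/m$ is as small as needed.

Fix $U$ with $|U|=2k$. Condition on the columns in $U$ and on the projections of the other columns onto $E_U$. In an orthonormal basis of $E_U^\perp$, the projections of the other columns onto $E_U^\perp$ form a standard Gaussian matrix $\vG$ with $m'\ge m-2k-1$ rows. The hyperplanes $\{\vr\in E_U:\ip{\va_j}{\vr}=0\}$, $j\notin U$, are determined by the conditioning. By Fact~\ref{f:wendel} they create at most $2(en/(2k))^{2k}$ cells, and the closures of these cells cover $E_U$. So there is a family of at most that many closed orthants, independent of $\vG$, whose union contains $(\ip{\va_j}{\vr})_{j\notin U}$ for every $\vr\in E_U$.

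For one such orthant $O$, Fact~\ref{f:gordon} gives
\begin{equation*}
\Pb\Big(\min_{\vv\in O,\,\norm{\vv}=1}\norm{\vG\vv}<c_1\sqrt m\Big)\le2\Pb\big(\norm{\vchi}-\norm{\vze_+}\le c_1\sqrt m\big),
\end{equation*}
where $\vchi\in\R^{m'}$ and $\vze\in\R^{n-2k}$ are standard Gaussian. We have $\E\norm{\vchi}\ge\sqrt{m'-1}$ and $\E\norm{\vze_+}\le\sqrt{n/2}\le\sqrt{m/(1+2\epsilon)}$. For a suitable $c_1>0$ the difference of these expectations is at least $2c_1\sqrt m$. Gaussian concentration then bounds the right side by $2e^{-c_1^2m/4}$. Take a union bound over $O$ and $U$, and intersect with the events of Fact~\ref{f:subg}, on which $\delta_{3k}\le C'\sqrt{k\log(en/k)/m}\le1/4$ and $\norm{\vP}\le3\sqrt{n/m}\le5$. The resulting event has the stated probability and does not involve $\eta$.

Now consider any iteration $p\ge1$, and choose $U\supseteq S\cup T$ with $|U|=2k$. Then $\vr\in E_U$, and $-d_j=z_j$ is a nonnegative multiple of $\ip{\va_j}{\vr}$ for $j\notin U$. Thus $-\vd_{U^c}$ lies in one of the orthants. Projecting $\vP\vd$ onto $E_U^\perp$ gives $c_1\norm{\vd_{U^c}}\le\norm{\vP\vd}$. Moreover $\sqrt{3/4}\,\norm{\vd_U}\le\norm{\vP\vd}+5\norm{\vd_{U^c}}$. Hence $\norm{\vd}\le C''\norm{\vP\vd}$, and Lemma~\ref{l:step} yields
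\begin{equation*}
\norm{\xs-\vx^{p+1}}\le\tfrac43\big(\sqrt2\,C''(2\delta_{3k}\norm{\vh}+4\nu)+2\nu\big).
\end{equation*}
This is the claim. \hfill$\square$

\section{Proof of Theorem \ref{t:sharp}}

By Fact~\ref{f:subg} we may work on an event of probability tending to one on which $\delta=\delta_{3k}=o(1)$. By \eqref{regime}, there are $e^{o(m)}$ index sets of size at most $3k$.

\textbf{Proof of part a)}: Choose $\epsilon$ with $(1+\epsilon)\gamma<\rho$ and assume the event of Lemma~\ref{l:cert}. For an iteration $p\ge1$, take $U\supseteq S\cup T\cup T'$ with $|U|=3k$. Write $\vr=\norm{\vr}\hr$ with a unit vector $\hr\in E_U$. Since $d_j=-\mu w_j[\vP^T\vr]_j$ outside $U$,
\begin{equation}\label{identity}
\vP\vd_U=\vP\vd+\eta\norm{\vr}\sum_{j\notin U}w_j\va_j\va_j^T\hr .
\end{equation}
For $\vq\in E_U$ let $\kappa(\vq)=\max\{\norm{\vq}/\sqrt2,\ip{\vq}{\hr}\}\le\norm{\vq}$. If $\vq\ne\bm0$, the pair $(\hr,\vq/\kappa(\vq))$ satisfies \eqref{pairs}. Take the inner product of \eqref{identity} with the corresponding $\vl$. Because $\vP\vd_U\in E_U$ and $\eta\le\gamma\eta_c$, we obtain
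\begin{equation}\label{test}
\ip{\vq}{\vP\vd_U}\le\kappa(\vq)\big(R\norm{\vP\vd}+(1+\epsilon)\gamma\norm{\vr}\big)\qquad\text{for all }\vq\in E_U .
\end{equation}

We use \eqref{test} twice. The choice $\vq=\vP\vd_U$, together with Lemma~\ref{l:step}a), gives $\norm{\vd_U}\le C_1(\norm{\vh}+\nu)$. Next choose $\vq=\vP\vf$, with $\vf$ from Lemma~\ref{l:step}b). Then $\kappa(\vq)\le\norm{\vq}\le\sqrt{2(1+\delta)}\le2$, and
\begin{equation*}
\frac{\norm{\vq}\norm{\vr}}{\sqrt2}\le(1+\delta)\norm{\vh}+2\nu,\qquad
\ip{\vq}{\vr}\le\ip{\vf}{\vh}+\sqrt2\delta\norm{\vh}+2\nu\le(1+3\delta)\norm{\vh}+4\nu .
\end{equation*}
Therefore $\kappa(\vq)\norm{\vr}\le(1+3\delta)\norm{\vh}+4\nu$. As $\vf$ is supported on $U$, it follows that
\begin{equation*}
\ip{\vf}{\vd}\le\ip{\vP\vf}{\vP\vd_U}+\sqrt2\delta\norm{\vd_U}\le\big((1+\epsilon)\gamma+C_2\delta\big)\norm{\vh}+C_2\nu ,
\end{equation*}
where $C_1$ and $C_2$ depend only on $R$. Since $\delta=o(1)$, Lemma~\ref{l:step}b) gives \eqref{contract} for large $n$.

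\textbf{Proof of part b)}: By scaling, assume $|x^\star_i|=1/\sqrt k$ on $S$. Put $L=\log(n/m)$ and $t=\gamma\tau_n$. Then $t\ge c/L$ for some $c>0$, and $kL=o(m)$. Let $\beta$ be as in Lemma~\ref{l:member}. We first construct suitable minimizers for $\eta=\gamma\eta_c=t/k$.

Consider any $T$ disjoint from $S$ with $|T|\in\{0,k\}$. Let $\vx$ be the least squares solution on $T$, with $\vx=\bm0$ if $T=\emptyset$. Define $\vh,\vr,\vu$ from $\vx$ as before, and put $\hr=\vr/\norm{\vr}$ and $g_j=\ip{\va_j}{\hr}$. From $[\vP^T\vr]_T=\bm0$ and Fact~\ref{f:rip} we get $\norm{\vx}=\norm{\vh_T}\le\delta\norm{\vh}$. Thus, uniformly in $T$,
\begin{equation}\label{approx}
\norm{\vx}=o(1),\qquad\norm{\vr}=1+o(1),\qquad\norm{[\vP^T\vr]_S-\xs}=o(1).
\end{equation}

\emph{Step 1: competing indices.} Given the columns in $S\cup T$, the other $g_j$ are independent $\mathcal N(0,1)$ variables, and $\Pb(g_j^2\ge L)\ge c'e^{-L}=c'm/n$. By Chernoff's bound and a union bound, with probability tending to one every $T$ admits a set $J$ of $k$ indices outside $S\cup T$ with $g_j^2\ge L$.

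\emph{Step 2: weights on $S\cup J$.} Define $\bar{\vz}$, supported on $S\cup J$, by
\begin{equation*}
\bar z_j=\beta\sgn(g_j)/\sqrt k\quad(j\in J),\qquad \bar z_i=(1-1/n)\,\beta\,\mathrm{clip}([\vP^T\vr]_i)\quad(i\in S),
\end{equation*}
where $\mathrm{clip}$ is the projection onto $[-1/\sqrt k,1/\sqrt k]$. Every entry on $J$ is strictly larger in magnitude than every entry on $S$. We have $u_i=\mu[\vP^T\vr]_i$ on $S$ and $u_j=\eta\sqrt m\norm{\vr}g_j$ on $J$. Hence $\bar{\vz}=\vu\odot\bar{\vw}$ for nonnegative weights $\bar{\vw}$ supported on $S\cup J$ with
\begin{equation*}
\bar w_i\le\frac1\mu=\frac{k}{tm}=o(1),\qquad \bar w_j=\frac{\beta\sqrt{k/m}}{t|g_j|\norm{\vr}}=O\big(\sqrt{kL/m}\big)=o(1).
\end{equation*}
The unused weight is therefore $k'=k-\sum_j\bar w_j=(1-o(1))k$.

\emph{Step 3: an exact fit.} Let $\iota\in\{0,1\}$. Clipping does not increase the distance to $\xs$, so \eqref{approx} shows that the $3k$-sparse vector $\xs-\bar{\vz}-\iota\vx$ is within $o(1)$ of $(1-\beta)\xs-\bar{\vz}_J$. Also $\vh$ is within $o(1)$ of $\xs$, and $\bar{\vz}_J$ is orthogonal to $\xs$ with norm $\beta$. By the RIP,
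\begin{equation}\label{target}
\vP(\xs-\bar{\vz}-\iota\vx)=a\hr+b\hq,\qquad(a,b)=(1-\beta,\beta)+o(1),
\end{equation}
where $\hq$ is the normalized component of the left side orthogonal to $\hr$.

These formulas define $\hr$ and $\hq$ for every triple $(T,J,\iota)$ with $J$ a set of $k$ indices outside $S\cup T$, whether or not $J$ has the property in Step 1. They depend only on the columns in $U=S\cup T\cup J$. We may therefore apply Lemma~\ref{l:member} conditionally on those columns, and take a union bound over the $e^{o(m)}$ triples. Since $k'\norm{\vr}/k=1+o(1)$, the lemma gives $\vw'\in\W$ with $\vw'_U=\bm0$ and
\begin{equation*}
a\hr+b\hq=\frac{k'}k\norm{\vr}\,\eta\sum_jw'_j\va_j\va_j^T\hr=\vP\Big(\vu\odot\frac{k'}k\vw'\Big).
\end{equation*}
Put $\vw^{(\iota)}=\bar{\vw}+(k'/k)\vw'$. Then $\vw^{(\iota)}\in\W$ vanishes on $T$, the vector $\vz^{(\iota)}=\vu\odot\vw^{(\iota)}$ agrees with $\bar{\vz}$ on $S\cup J$, and by \eqref{target}
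\begin{equation}\label{exact}
\vA(\vz^{(\iota)}+\iota\vx)=\vy .
\end{equation}
In particular $\vw^{(0)}$ minimizes \eqref{qp}. Since the $k$ entries on $J$ strictly dominate those on $S$, step 4 of the algorithm selects no index of $S$.

\emph{Step 4: longer steps.} Let $|T|=k$ and $\tilde\eta=\gamma\eta_c/\theta$ with $0<\theta\le1$. The corresponding vector $\tilde{\vu}$ equals $\vx$ on $T$ and $\vu/\theta$ outside $T$. Take
\begin{equation*}
\tilde{\vw}=\theta\big(\theta\vw^{(0)}+(1-\theta)\vw^{(1)}\big)+(1-\theta)\bm1_T\in\W .
\end{equation*}
Then $\tilde{\vu}\odot\tilde{\vw}=\theta\vz^{(0)}+(1-\theta)(\vz^{(1)}+\vx)$. By \eqref{exact} this vector has zero residual, and it agrees with $\bar{\vz}$ on $S\cup J$. So again no index of $S$ is selected.

The construction holds for all $T$ on a single event of probability tending to one. Induction on $p$ gives the required runs. \hfill$\square$

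\section{Proof of Proposition \ref{p:otp}}

Write $\delta=\delta_{2k}$, and let $\vP_S$ be the submatrix with columns in $S$. At $p=0$ the vector $\vr=\vP\xs$ lies in the range of $\vP_S$. Selecting $S$ leaves a residual of norm $\norm{(\vI-\mu\vP_S\vP_S^T)\vr}\ge(\mu(1-\delta)-1)\norm{\vr}$. By Fact~\ref{f:rip}, selecting $k$ indices outside $S$ leaves at most $\norm{\vr}+\mu\delta\sqrt{1+\delta}\norm{\xs}\le(1+2\mu\delta)\norm{\vr}$. This is smaller, because $\mu(1-3\delta)>2$. Hence $S^1\ne S$ and $\vx^1\ne\xs$.

For $p\ge1$ we have $[\vP^T\vr]_T=\bm0$. Selecting a set $T'$ changes $\vx^p$ by $\vv=\vu^p_{T'}-\vx^p=\mu[\vP^T\vr]_{T'\setminus T}-\vx^p_{T\setminus T'}$, and
\begin{equation*}
\norm{\vr-\vP\vv}^2-\norm{\vr}^2=\norm{\vP\vv}^2-\frac2\mu\norm{\vv_{T'\setminus T}}^2\ge\Big(1-\delta-\frac2\mu\Big)\norm{\vv}^2 .
\end{equation*}
The coefficient is positive and $T'=T$ is allowed, so every minimizer has $\vv=\bm0$. Then $\vx^p$ is supported on $T'$ and $[\vP^T\vr]_{T'}=\bm0$, which means $\vx^{p+1}=\vx^p$. \hfill$\square$

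\section{Proof of Lemmas}

\subsection{Proof of Lemma \ref{l:step}}

Let $\vb=\vh-\vP^T\vr=(\vI-\vP^T\vP)\vh-\vP^T\vn/\sqrt m$. The least squares step gives $[\vP^T\vr]_T=\bm0$, so $\vb_T=\vh_T$. As in \cite{htp}, Fact~\ref{f:rip} then yields
\begin{equation}\label{ls}
\norm{\vh_T}\le\norm{\vb_{S\cup T}}\le\delta\norm{\vh}+\sqrt{1+\delta}\,\nu .
\end{equation}

\textbf{Proof of part a)}: The point $\hat{\vw}$ in \eqref{what} is feasible because $|S|=|T|=k$ and $\mu\ge1$. The vector $\hat{\vd}=\xs-\vu^p\odot\hat{\vw}$ equals $\vb$ on $S$, equals $(1-\mu^{-1})\vb$ on $T\setminus S$, and vanishes elsewhere. Optimality of $\vw$ means $\norm{\vA\vd+\vn}\le\norm{\vA\hat{\vd}+\vn}$. Hence
\begin{equation*}
\norm{\vP\vd}\le\norm{\vP\hat{\vd}}+2\nu\le\sqrt{1+\delta}\,\norm{\vb_{S\cup T}}+2\nu\le2\delta\norm{\vh}+4\nu .
\end{equation*}

\textbf{Proof of part b)}: Let $M=S\setminus T'$ and $J=T'\setminus S$. These sets have equal size, so step 4 gives $\norm{\vz_M}\le\norm{\vz_J}$. Put
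\begin{equation*}
\vf=\frac{\xs_M}{\norm{\xs_M}}-\frac{\vz_J}{\norm{\vz_J}},
\end{equation*}
omitting any term with zero denominator. Then $\norm{\vf}\le\sqrt2$ and $\ip{\vf}{\vd}\ge\norm{\xs_M}-\norm{\vz_M}+\norm{\vz_J}\ge\norm{\xs_M}$. Since $\vh_J$ is supported on $T$, \eqref{ls} gives $\ip{\vf}{\vh}\le\norm{\vh}+\norm{\vh_T}\le(1+\delta)\norm{\vh}+2\nu$. Finally, $\vh'=\xs-\vx^{p+1}$ equals $\xs_M$ outside $T'$. Applying \eqref{ls} at iteration $p+1$ gives $\norm{\vh'}\le\norm{\xs_M}+\delta\norm{\vh'}+2\nu$. \hfill$\square$

\subsection{Proof of Lemma \ref{l:psi}}

\textbf{Proof of part a)}: Let $Z_t=|g|+\xi-1/(t|g|)$ and $H(\sigma)=\E[(\zeta+\sigma Z_t)_+^2]$. Since $Z_t\le|g|+\xi$, the function $H$ is continuous on $[0,\infty)$. We have $H(0)=1/2$, and $H(\sigma)\to\infty$ because $\Pb(Z_t>0)>0$. As $\E[1/|g|]=\infty$, some truncation $\max\{Z_t,-B\}$ has negative mean. Substituting it for $Z_t$ gives an upper bound for $H$ with value $1/2$ and negative derivative at $0$. So $\Psi(t)<1/2$, and the infimum is attained at some $\sigma>0$.

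The variable $Z_t$ is strictly increasing in $t$. Together with attainment, this shows that $\Psi$ is strictly increasing. Dominated convergence at $\sigma=1$ gives $\Psi(t)\to0$ as $t\to0$. On the event $g^2\ge1/t$ we have $Z_t\ge\xi$, so $\Psi(t)\ge\frac12\Pb(g^2\ge1/t)$, which tends to $1/2$ as $t\to\infty$.

\textbf{Proof of part b)}: The function $F$ is nondecreasing in $a$, and it is even and convex in $b$. It is thus enough to show that $F$ is nondecreasing along the arc $b=\sqrt{2-a^2}$, $0\le a\le1$. Let $X$ be the positive part in the definition of $F$. Gaussian integration by parts in $\xi$ gives
\begin{equation*}
\partial_bF=2\sigma\E[X\xi]=2\sigma^2b\,\Pb(X>0).
\end{equation*}
For given $\xi$ and $\zeta$, the variable $X$ vanishes when $|g|$ is small. Integration by parts in $|g|$ over $(0,\infty)$ therefore has no boundary term, and
\begin{equation*}
\partial_aF=2\sigma\E[X|g|]=2\sigma^2\E\Big[\Big(a+\frac1{tg^2}\Big)\bm1_{X>0}\Big]\ge2\sigma^2a\,\Pb(X>0).
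\end{equation*}
The derivative along the arc is $\partial_aF-(a/b)\partial_bF\ge0$. \hfill$\square$

\subsection{Proof of Lemma \ref{l:cert}}

Put $t=\tau_n/(1+\epsilon/2)$. Fix $U$, condition on its columns, and fix a pair in $E_U$ that satisfies \eqref{pairs}. We first show that, with probability at least $1-e^{-cm}$, there is $\vl\in\vq+E_U^\perp$ with
\begin{equation}\label{single}
\norm{\vl}\le R_0,\qquad\ip{\va_j}{\vl}\ip{\va_j}{\hr}\le1/t\quad\text{for all }j\notin U .
\end{equation}
The constants $c$ and $R_0$ will not depend on $U$ or on the pair.

Write $\vq=a\hr+b\hq$ with a unit vector $\hq\in E_U$ orthogonal to $\hr$. Then $a\le1$ and $a^2+b^2\le2$. For $j\notin U$, let $g_j=\ip{\va_j}{\hr}$ and $\xi_j=\sgn(g_j)\ip{\va_j}{\hq}$, and let $\vc_j$ be the projection of $\sgn(g_j)\va_j$ onto $E_U^\perp\cong\R^{m'}$, where $m'=(1-o(1))m$. These are independent standard Gaussian variables and vectors. For $\vl=\vq+\vo$ with $\vo\in E_U^\perp$, the constraints in \eqref{single} read
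\begin{equation*}
\ip{\vc_j}{\vo}+Y_j\le0,\qquad Y_j=a|g_j|+b\xi_j-\frac1{t|g_j|}.
\end{equation*}
Let $\vG$ have rows $\vc_j^T$ and let $\sigma>0$. By the minimax theorem, there is a solution with $\norm{\vo}\le1/\sigma$ if and only if $\norm{\vG^T\vv}-\sigma\ip{\vv}{\bm Y}\ge0$ for all unit vectors $\vv\ge\bm0$. Apply Fact~\ref{f:gordon} conditionally on $\bm Y$. The probability that there is no solution is at most
\begin{equation}\label{aux}
2\Pb\Big(\min_{\vv\ge\bm0,\,\norm{\vv}=1}\norm{\vchi}-\ip{\vv}{\vze+\sigma\bm Y}\le0\Big)\le2\Pb\Big(\norm{\vchi}^2\le\sum_{j\notin U}X_j^2\Big),\qquad X_j=(\zeta_j+\sigma Y_j)_+,
\end{equation}
where $\vchi\in\R^{m'}$ and $\vze$ are independent standard Gaussian vectors. Since $X_j\le|\zeta_j|+\sqrt2\sigma(|g_j|+|\xi_j|)$, the $X_j$ are sub-Gaussian uniformly in $(a,b)$.

\noindent\textbf{Case I:} $\alpha>0$. Since $t<\tau(\alpha)$, we have $\Psi(t)<\alpha$. Let $\sigma$ attain the infimum in \eqref{psi}. Lemma~\ref{l:psi}b) gives $\E X_j^2\le\Psi(t)$, whereas $\E\norm{\vchi}^2/n\to\alpha$. By Bernstein's inequality, \eqref{aux} is at most $e^{-cm}$ for large $n$.

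\noindent\textbf{Case II:} $\alpha=0$. We have $X_j>0$ exactly when $|g_j|(a|g_j|+b\xi_j+\zeta_j/\sigma)>1/t$. The left side has the law of $g(ag+b'\xi)$, where $b'^2=b^2+\sigma^{-2}$. This quadratic form has eigenvalues $(a\pm\sqrt{a^2+b'^2})/2$. One is nonpositive, and the other is at most $(1+\sqrt{2+\sigma^{-2}})/2$. Using $\Pb(g^2>x)\le e^{-x/2}$ and $1/t=(1+\epsilon/2)(1+\sqrt2)\log(n/m)$, we obtain
\begin{equation*}
\Pb(X_j>0)\le(m/n)^{\kappa},\qquad\kappa=\frac{(1+\epsilon/2)(1+\sqrt2)}{1+\sqrt{2+\sigma^{-2}}}.
\end{equation*}
Choose a constant $\sigma$ so large that $\kappa>1$. For a sufficiently small constant $\theta>0$, H\"older's inequality with exponent $\sqrt\kappa$ gives
\begin{equation*}
\E e^{\theta X_j^2}\le1+\E\big[e^{\theta X_j^2}\bm1_{X_j>0}\big]\le1+2(m/n)^{\sqrt\kappa}=1+o(m/n).
\end{equation*}
Hence $\Pb(\sum_jX_j^2\ge m/2)\le e^{-\theta m/2+o(m)}$. The event $\norm{\vchi}^2\le m/2$ also has exponentially small probability, so \eqref{aux} is again at most $e^{-cm}$.

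This proves \eqref{single} with $R_0=\sqrt2+1/\sigma$. To make it uniform, choose for each $U$ a $(k/n)^2$-net of the set of pairs \eqref{pairs}, consisting of such pairs and depending only on $E_U$. It needs at most $(6n^2/k^2)^{6k+2}=e^{o(m)}$ points. With probability tending to one, \eqref{single} is solvable for all $U$ and all net points, and $\norm{\vA}\le3\sqrt n$.

Given any pair $(\hr,\vq)$, let $(\hr',\vq')$ be a nearest net point, let $\vl'$ be its solution, and put $\vl=\vl'+\vq-\vq'$. Then $\vl\in\vq+E_U^\perp$ and $\norm{\vl}\le R:=R_0+1$. For $\vw\in\W$, the matrix $\bm B=\sum_{j\notin U}w_j\va_j\va_j^T$ has norm at most $9n$. Since $\tau_n$ is bounded and $k/n\to0$, for large $n$ we have
\begin{equation*}
\vl^T\bm B\hr\le\vl'^T\bm B\hr'+9nR\,\frac{k^2}{n^2}\le\frac kt+\frac{9Rk^2}{n}\le\frac{(1+\epsilon)k}{\tau_n}.
\end{equation*}
The right side equals $(1+\epsilon)/\eta_c$. \hfill$\square$

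\subsection{Proof of Lemma \ref{l:member}}

Put $t=\gamma\tau_n$ and $\bm p_j=t\va_j\va_j^T\hr$. For a fixed index set $N$ with $|N|\ge n-4k$, consider the convex set
\begin{equation*}
Q=\big\{(a,b)\in\R^2:\ a\hr+b\hq\in\mathrm{conv}\{\bm p_j:j\in N\}\big\}.
\end{equation*}

\emph{Step 1: removing the upper bounds on the weights.} It suffices to show that $Q$ contains the disc of radius $\epsilon$ around $(1-\beta,\beta)$ with probability at least $1-e^{-cm}$. Indeed, by a union bound this then holds, with a smaller $c$, for all sets $N=U^c\setminus D$ with $|D|=k$ at once. Let $\bm p=a\hr+b\hq$ with $(a,b)$ in the disc. For any $\vl\in\R^m$, let $D\subseteq U^c$ index $k$ largest values of $\ip{\vl}{\bm p_j}$. Then
\begin{equation*}
\ip{\vl}{\bm p}\le\max_{j\in U^c\setminus D}\ip{\vl}{\bm p_j}\le\frac1k\sum_{j\in D}\ip{\vl}{\bm p_j}.
\end{equation*}
So no hyperplane strictly separates $\bm p$ from the compact convex set $\{k^{-1}\sum_jw_j\bm p_j:\vw\in\W,\ \vw_U=\bm0\}$, which is the set in the lemma.

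\emph{Step 2: reduction to two points.} Call a point of $\R^2$ \emph{attainable} if, for every $\epsilon'>0$, there is $c>0$ such that for large $n$ it lies within $\epsilon'$ of $Q$ with probability at least $1-e^{-cm}$. The attainable points form a closed set. This set is symmetric under $b\mapsto-b$, because the law of $Q$ is. We will show that
\begin{equation}\label{goal}
(0,0)\text{ and some }(a_1,b_1)\text{ with }a_1,b_1>0,\ a_1+b_1>1\text{ are attainable}.
\end{equation}
The interior of the triangle with vertices $(0,0)$ and $(a_1,\pm b_1)$ then contains a point $(1-\beta,\beta)$ with $0<\beta<1$. All triangles with sufficiently close vertices contain a common disc around that point. By convexity of $Q$, \eqref{goal} therefore proves the lemma.

Let $g_j=\ip{\va_j}{\hr}$ and $\xi_j=\sgn(g_j)\ip{\va_j}{\hq}$. Let $\vc_j\in\R^{m-2}$ be the projection of $\sgn(g_j)\va_j$ onto $\{\hr,\hq\}^\perp$, and let $\vG$ have rows $\vc_j^T$, $j\in N$. In these coordinates $\bm p_j=t|g_j|(|g_j|,\xi_j,\vc_j)$. If $\vv\ge\bm0$ is nonzero and $\vG^T\vv=\bm0$, then the convex combination with weights proportional to $v_j/|g_j|$ shows that
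\begin{equation}\label{point}
\frac{t}{\sum_jv_j/|g_j|}\Big(\sum_jv_j|g_j|,\ \sum_jv_j\xi_j\Big)\in Q .
\end{equation}

\noindent\textbf{Case I:} $\alpha>0$. Let $V=V(|g|,\xi,\zeta)\ge0$ be sub-Gaussian, with $V/|g|$ sub-exponential and
\begin{equation}\label{adm}
\E[V\zeta]>\sqrt{\alpha\,\E V^2}.
\end{equation}
We claim that $\pi(V)=t\,(\E[V|g|],\E[V\xi])/\E[V/|g|]$ is attainable.

Let $\mathcal V$ be the set of $\vv\ge\bm0$ for which the three sums in \eqref{point}, divided by $|N|$, are within a small constant $\epsilon''$ of $\E[V/|g|]$, $\E[V|g|]$ and $\E[V\xi]$, respectively. It is compact, convex and independent of $\vG$. Let $\vze\in\R^N$ and $\vchi\in\R^{m-2}$ be further independent standard Gaussian vectors, and put $v^*_j=V(|g_j|,\xi_j,\zeta_j)$. By Bernstein's inequality and \eqref{adm}, the event
\begin{equation*}
\mathcal E=\big\{\vv^*\in\mathcal V\ \text{ and }\ \ip{\vze}{\vv^*}>\norm{\vv^*}\norm{\vchi}\big\}
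\end{equation*}
has probability at least $1-e^{-cm}$. If $\mathcal V$ is nonempty and $\bm0\notin\vG^T\mathcal V$, separation gives $\min_{\norm{\vo}=1}\max_{\vv\in\mathcal V}\vv^T\vG\vo<0$. On $\mathcal E$, the auxiliary value $\min_{\vo}\max_{\vv\in\mathcal V}(\ip{\vze}{\vv}+\norm{\vv}\ip{\vchi}{\vo})$ is positive. Fact~\ref{f:gordon}, applied conditionally on the $g_j$ and $\xi_j$, thus yields
\begin{equation*}
\Pb(\bm0\notin\vG^T\mathcal V)\le\Pb(\mathcal V=\emptyset)+2\Pb(\mathcal E^c)\le3e^{-cm}.
\end{equation*}
Since $\epsilon''$ is arbitrary, the claim follows from \eqref{point}.

Now fix $t'\in(\tau(\alpha),t)$. By Lemma~\ref{l:psi}a), $\Psi(t')>\alpha$. Let $\sigma>0$ attain the infimum defining $\Psi(t')$, and put
\begin{equation*}
V=(\zeta+\sigma Z)_+,\qquad Z=|g|+\xi-\frac1{t'|g|}.
\end{equation*}
This $V$ is sub-Gaussian. On $\{V>0\}$ we have $1/|g|\le t'(|g|+|\xi|+|\zeta|/\sigma)$. Hence $V/|g|$ is sub-exponential, and we may differentiate in $\sigma$ under the expectation. Minimality gives $\E[VZ]=0$. Consequently $\E[V\zeta]=\E V^2=\Psi(t')>\alpha$, which implies \eqref{adm}. The point $(a_1,b_1)=\pi(V)$ is therefore attainable. Its coordinates are positive, since $\E[V\xi]=\sigma\Pb(V>0)$. The identity $\E[VZ]=0$ says that $a_1+b_1=t/t'>1$.

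For the origin, take $V_\vartheta=V+\epsilon_0\bm1_{|g|\ge\vartheta}$. Then $\E[V_\vartheta\zeta]=\E[V\zeta]$ and $(\E V_\vartheta^2)^{1/2}\le(\E V^2)^{1/2}+\epsilon_0$. For a small fixed $\epsilon_0>0$, the claim thus applies to $V_\vartheta$ for every $\vartheta>0$. As $\vartheta\to0$, the numerators of $\pi(V_\vartheta)$ stay bounded and $\E[V_\vartheta/|g|]\to\infty$. So $\pi(V_\vartheta)\to(0,0)$, and \eqref{goal} holds.

\noindent\textbf{Case II:} $\alpha=0$. Let $L=\log(n/m)\to\infty$, so that $tL=\gamma(\sqrt2-1)$. For a constant $\theta\in[0,1)$, let $N_\theta$ be the set of $j\in N$ for which $(|g_j|,\xi_j)$ is within distance $1$ of $\theta\sqrt{2L}\,(\cos\frac\pi8,\sin\frac\pi8)$. Each index belongs to $N_\theta$ with probability $e^{-(\theta^2+o(1))L}$, so $\E|N_\theta|/m\to\infty$. By Chernoff's bound, $|N_\theta|\ge4m$ with probability at least $1-e^{-m}$.

The $\vc_j$ are independent of $N_\theta$. By Fact~\ref{f:wendel}, with probability at least $1-e^{-cm}$ there is a nonzero $\vv\ge\bm0$ supported on $N_\theta$ with $\vG^T\vv=\bm0$. The point \eqref{point} is then a convex combination of the points $t(g_j^2,|g_j|\xi_j)$, $j\in N_\theta$. It lies within $O(t\sqrt L)=o(1)$ of
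\begin{equation*}
2\gamma(\sqrt2-1)\theta^2\Big(\cos^2\frac\pi8,\ \cos\frac\pi8\sin\frac\pi8\Big),
\end{equation*}
which is therefore attainable. Since $2\cos^2\frac\pi8+2\cos\frac\pi8\sin\frac\pi8=1+\sqrt2$, its coordinates sum to $\gamma\theta^2$. Taking $\theta=0$, and then $\theta\in(\gamma^{-1/2},1)$, proves \eqref{goal}. \hfill$\square$

\end{document}
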